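\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\x}{\pmb{x}}
\newcommand{\vt}{\pmb{t}}
\newcommand{\vu}{\pmb{u}}
\newcommand{\vm}{\pmb{m}}
\newcommand{\vth}{\pmb{\theta}}
\newcommand{\X}{\pmb{X}}
\newcommand{\Y}{\pmb{Y}}
\newcommand{\Z}{\pmb{Z}}
\newcommand{\W}{\pmb{W}}
\newcommand{\G}{\pmb{G}}
\newcommand{\M}{\pmb{M}}
\newcommand{\vS}{\pmb{S}}
\newcommand{\vL}{\pmb{L}}
\newcommand{\vN}{\pmb{N}}
\newcommand{\Id}{\pmb{I}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mA}{\mathscr{A}}
\newcommand{\mK}{\mathscr{K}}
\newcommand{\mQ}{\mathscr{Q}}
\newcommand{\mT}{\mathscr{T}}
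\newcommand{\mU}{\mathscr{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\we}{\widetilde{w}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\law}{law}

\title{The Sharp Gap Between Focused Width and Detectability\\ for Laplace and Exponential-Power Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the fake detection model of Mendelson, Paouris and Vershynin, an adversary sees a sample $\X\in\R^n$ and adds to it a vector from $r\mT$. The focused width $\we_{\X}(\mT)$ bounds, up to a constant, the radius $r_{\X}(\mT)$ above which this can be detected. Huang showed that for product Laplace data the bound is too large by a factor of order at least $n^{1/4}$ when $\mT$ is the hypercube.

We prove a converse that covers every origin-symmetric set and every test. If the coordinates of $\X$ are independent with density proportional to $e^{-|x|^\alpha}$, where $1\le\alpha<2$, then
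\begin{equation*}
\sup_{\mT}\frac{\we_{\X}(\mT)}{r_{\X}(\mT)}\asymp n^{\frac{1}{2\alpha+2}},
\end{equation*}
with no logarithmic loss. In particular, the largest gap for Laplace data is of order exactly $n^{1/4}$. The proof constructs, for an arbitrary $\mT$, an adversary whose output is close to the genuine data in total variation. As a consequence, we find the optimal dilation in the two-summand form of Talagrand's convexity problem for these measures.
\end{abstract}

\section{Introduction}

How far can a random sample be moved before a statistical test notices?
When the perturbation is chosen without seeing the sample, this is the classical signal detection problem, and the second moment method gives lower bounds for arbitrary sets of perturbations~\cite{IS,APV}.
Mendelson, Paouris and Vershynin~\cite{MPV} and Smirnov~\cite{Smirnov} considered an insider, who looks at the sample first.
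A lower bound for this problem requires a strategy that couples the perturbation to the sample.
The strategies in these papers rely on special structure in the set of perturbations, namely high symmetry in~\cite{MPV} and the coordinate structure of the hypercube in~\cite{Smirnov}.

We recall the model.
The genuine sample is a random vector $\X$ in $\R^n$, and the adversary has a nonempty set $\mT\subset\R^n$ of tricks.
A scale $r>0$ is \emph{detectable} if some measurable acceptance region $\mA\subset\R^n$ satisfies
\begin{equation}\label{eq:detectable}
\Prob\{\X\in\mA\}\ge0.9,\qquad \Prob\{\X\in\mA-r\mT\}\le0.1 .
\end{equation}
The \textbf{\textit{detectability radius}} $r_{\X}(\mT)$ is the supremum of the scales that are not detectable.
The geometric quantity proposed in~\cite{MPV} to describe it is the \textbf{\textit{focused width}}.

\begin{definition}
For $\mU\subset\R^n$ let $w_{\X}(\mU)=\E\sup_{\vu\in\mU}\langle\X,\vu\rangle$. Then
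\begin{equation*}
\we_{\X}(\mT):=\inf_{\mU}w_{\X}(\mU),
\end{equation*}
where $\mU$ ranges over the origin-symmetric sets with the hitting property
\begin{equation}\label{eq:hit}
\forall\,\vt\in\mT\quad\exists\,\vu\in\mU:\quad\langle\vt,\vu\rangle\ge1 .
\end{equation}
\end{definition}

Theorem~5.3 of~\cite{MPV} gives $r_{\X}(\mT)\le20\,\we_{\X}(\mT)$ for every $\X$ and every origin-symmetric $\mT$.
It was conjectured there that, for Gaussian data, this can be reversed up to a constant.
Huang~\cite{Huang} disproved the conjecture with the origin-symmetric sets
\begin{equation}\label{eq:set}
\mQ_n:=\{-1,1\}^n\subset\mT_n\subset(2\mathbb Z+1)^n
\end{equation}
and the statistic $\sum_j\cos(\pi x_j/r)$.
The ratio $\we_{\X}(\mT_n)/r_{\X}(\mT_n)$ is at least of order $\sqrt{\log n}$ for Gaussian data, and at least of order $n^{1/4}$ for product Laplace data.

This leaves open how wrong the focused width can be once the gap is polynomial.
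As the last section of~\cite{Huang} points out, a general set may have geometric and arithmetic structure that no known test exploits, so other sets and other tests might give a much larger gap.
For Laplace data and general $\mT$, the only earlier lower bound we know is the elementary one, $r_{\X}(\mT)\gtrsim n^{-1/2}\we_{\X}(\mT)$, obtained by always adding a nearly shortest trick.

Our main result determines the largest gap for the exponential-power laws, from the Laplace law up to, but not including, the Gaussian law. Throughout,
\begin{equation*}
1\le\alpha<2,\qquad \beta:=\frac1{2\alpha+2}.
\end{equation*}

\begin{theorem}\label{thm:main}
Let $\X$ have independent coordinates with density proportional to $e^{-|x|^\alpha}$.
There are $c,C>0$, depending only on $\alpha$, such that for every $n$ and every origin-symmetric $\mT\subset\R^n$,
\begin{equation}\label{eq:main}
c\,n^{-\beta}\,\we_{\X}(\mT)\le r_{\X}(\mT)\le20\,\we_{\X}(\mT).
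\end{equation}
The sets~\eqref{eq:set} satisfy $r_{\X}(\mT_n)\le Cn^{-\beta}\,\we_{\X}(\mT_n)$.
\end{theorem}

The new part is the first inequality in~\eqref{eq:main}.
It says that, up to a constant, no set and no measurable test improve on the focused width by more than the hypercube and the cosine test do.
We prove it in a stronger form and for a larger class of densities.

\begin{definition}
A density $p=e^{-V}$ on $\R$ is \emph{$\alpha$-regular} if $V:\R\to\R$ is even, convex and $C^3$ outside a finite nonempty set $\mathcal S$, and for some constant $C$
\begin{equation}\label{eq:regular}
|V^{(k)}(x)|\le C(1+|x|)^C\bigl(1+d(x)^{\alpha-k}\bigr),\qquad k=1,2,3,\quad x\notin\mathcal S,
\end{equation}
where $d(x)=\operatorname{dist}(x,\mathcal S)$.
If $\alpha>1$, we also require $V'$ to be continuous.
\end{definition}

\begin{theorem}\label{thm:strategy}
Let $\X$ have independent coordinates with an $\alpha$-regular density $p$, and let $\varepsilon>0$.
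There is $c=c(p,\alpha,\varepsilon)>0$ with the following property.
If $\mT\subset\R^n$ is origin-symmetric and $0<r<c\,n^{-\beta}\we_{\X}(\mT)$, then $\X$ can be coupled with a random vector $\vt$, taking finitely many values in $\mT$, so that
\begin{equation*}
\TV\bigl(\law(\X+r\vt),\law(\X)\bigr)\le\varepsilon .
\end{equation*}
\end{theorem}

Both theorems are proved in Section~\ref{sec:main}.
A minimax argument, as in~\cite{DGLN,Song}, turns a large focused width into a light-tailed random trick $\Z$, whose coordinates may be highly dependent.
Translating $p$ produces a linear term, which is a multiple of $p'$, and a singular term, which is concentrated near $\mathcal S$.
We treat them separately.

The linear term is hidden by decomposing $\Z$ into logarithmically many martingale increments, each of which satisfies a Poincar\'e inequality after smoothing.
This works up to the scale $n^{-1/6}$, apart from logarithms.

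The singular term determines the exponent.
Its squared Hellinger size is of order $r^{2\alpha+1}$ per coordinate, and the symmetry of $\Z$ does not cancel it.
If a positive value of $Z_i$ is paired with a negative value, an explicit correction reduces their joint contribution to order $r^{2\alpha+2}$.
The difficulty is that the tester may use the other coordinates to tell the two members of a pair apart.
We therefore pair outcomes that remain hard to distinguish even from many independent copies of the tester's data.
The focused width controls the mass for which this is impossible.

Section~\ref{sec:convex} applies Theorem~\ref{thm:strategy} to convex subsets of difference sets.

\section{Proof of Main Result}\label{sec:main}

Let $p$ be $\alpha$-regular.
The constants $c,C,K$ depend only on $p$ and $\alpha$.
The symbol $\Lambda$ denotes a quantity bounded by $C\log^C(2n)$; like $c$ and $C$, it may change from line to line.
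We write $|\cdot|$ for the Euclidean norm, $I$ for mutual information, and $\G$ for a standard Gaussian vector independent of everything else.
We use the entropy inequality
\begin{equation}\label{eq:DV}
\int f\,d\nu\le\KL(\nu\,\|\,\zeta)+\log\int e^f\,d\zeta .
\end{equation}

\subsection{A Random Trick}

\begin{lemma}\label{lm:prior}
Let $\mT$ be origin-symmetric with $\we_{\X}(\mT)>2$.
There is a symmetric random vector $\Z$, taking finitely many values in $\mT$, such that
\begin{equation}\label{eq:Z}
\|\Z\|_\infty\le K\log(2n),\qquad
\E e^{\langle\vth,\Z\rangle}\le4e^{K|\vth|^2}\quad\text{whenever }\|\vth\|_\infty\le1/K .
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi:\R^n\to[0,\infty)$ be even and convex, with $\phi(0)=0$ and $\E\phi(\X)\le1$.
Let $\mU$ be the polar of $\{\phi\le1\}$.
Its support function is the gauge of $\{\phi\le1\}$, which is at most $1+\phi$.
Hence $w_{\X}(\mU)\le2$, so $\mU$ violates~\eqref{eq:hit}.
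Consequently $\phi(\vt)\le1$ for some $\vt\in\mT$.

Since $p$ is even and has exponential tails, we can choose $K\ge1$ so that $2\E\|\X\|_\infty\le K\log(2n)$ and $\E\cosh\langle\vth,\X\rangle\le e^{K|\vth|^2}$ for $\|\vth\|_\infty\le1/K$.
Let $\mathcal C$ be the convex hull of the functions
\begin{equation*}
\x\mapsto\frac{\cosh\langle\vth,\x\rangle-1}{\E\cosh\langle\vth,\X\rangle},\qquad\|\vth\|_\infty\le1/K .
\end{equation*}
Given $\psi\in\mathcal C$, apply the first paragraph to the average of $\psi$ and $\|\cdot\|_\infty/\E\|\X\|_\infty$.
This gives a point of $\mT^0=\{\vt\in\mT:\|\vt\|_\infty\le K\log(2n)\}$ at which $\psi\le2$.
The family $\mathcal C$ is uniformly Lipschitz on bounded sets.
So there is a finite $\mT^1\subset\mT^0$ with $\min_{\mT^1}\psi\le3$ for all $\psi\in\mathcal C$.

Separate the restrictions of these functions to $\mT^1$ from the orthant $(3,\infty)^{\mT^1}$.
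We obtain a random vector $\Z\in\mT^1$ with $\E\psi(\Z)\le3$ for all $\psi\in\mathcal C$.
Multiplying $\Z$ by an independent random sign gives~\eqref{eq:Z}.
\end{proof}

From now on $\Z$ is a symmetric, finitely supported vector satisfying~\eqref{eq:Z}.
In particular $\E|Z_i|^k\le C_k$ for all $i$ and $k$.
The next lemma bounds how well $\Z$ can be estimated from limited information.

\begin{lemma}\label{lm:info}
Let $U$ be jointly distributed with $\Z$, and let $\vm=\E[\Z\mid U]$. Then
\begin{equation*}
\E|\vm|^2\le C\log(2n)\,\bigl(I(\Z;U)+1\bigr),\qquad
\frac{\E|\vm|^2}n\le C\Bigl(\frac{I(\Z;U)+1}n\Bigr)^{9/10}.
\end{equation*}
\end{lemma}

\begin{proof}
Put $y=(I(\Z;U)+1)/n$.
Apply~\eqref{eq:DV} to the conditional law of $\Z$ given $U$ and to $f=\langle\vth,\cdot\rangle$, where $\theta_i=\sgn(m_i)\min(|m_i|,1)/(2K)$.
After averaging, we get
\begin{equation*}
\sum_i\E\min(m_i^2,|m_i|)\le4K\bigl(I(\Z;U)+\log4\bigr)\le Cny .
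\end{equation*}
The first bound follows because $|m_i|\le K\log(2n)$.
The second is trivial if $y>1$.
Otherwise use $m_i^2\le R\min(m_i^2,|m_i|)+R^{-9}|m_i|^{11}$ with $R=y^{-1/10}$.
\end{proof}

\subsection{Linear and Singular Terms}

Until the last step of Section~\ref{sec:assembly}, we fix $\delta\in(0,1]$, set
\begin{equation*}
r=\delta n^{-\beta},
\end{equation*}
and take $n$ large in terms of $p,\alpha,\delta$.
The constants $C$ do not depend on $\delta$, and all $o(1)$ terms are uniform in $\Z$.
Since $1\le\alpha<2$,
\begin{equation}\label{eq:scales}
nr^{2\alpha+2}=\delta^{2\alpha+2},\qquad nr^2\ge1,\qquad
\Lambda nr^{4+\alpha}=o(1),\qquad \Lambda nr^6=o(1).
\end{equation}

We first make $V'$ bounded.
Let $x_*=C\log n$, and let $\chi:\R\to[0,1]$ be a fixed smooth function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.
For $x\ge x_*$, replace $V'(x)$ by
\begin{equation*}
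\chi(x-x_*)V'(x)+(1-\chi(x-x_*))V'(x_*).
\end{equation*}
Extend the potential evenly and normalize the density.
The old and new derivatives are both at least $V'(x_*)\ge c$ on $[x_*,\infty)$.
So, for a suitable $C$, the product measure changes by at most $1/n$ in total variation.

In the construction, $p=e^{-V}$ denotes this modified density.
Uniformly in $n$, it satisfies~\eqref{eq:regular}, is at most $Ce^{-c|x|}$, and is bounded below on each fixed interval.
In addition $|V'|\le\Lambda$, so $p(x+z)\le2p(x)$ for $|z|\le\Lambda r$.

Let $\cH$ be the Hilbert space of functions $f$ with $\int f=0$ and $\|f\|^2:=\int f^2/p<\infty$.
Translations act boundedly on $\cH$, and $\|p'\|\le C$.
If $f,g\in\cH$ and $|f|,|g|\le p/2$, then comparison with the $\chi^2$ divergence gives
\begin{equation}\label{eq:KL}
\KL(p+f\,\|\,p+g)\le2\|f-g\|^2 .
\end{equation}

For $z\ne0$ define
\begin{equation*}
R_z(x)=\frac{p(x-z)-p(x)}z+\frac{p'(x)+p'(x-z)}2,\qquad D_z(x)=p'(x-z)-p'(x),
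\end{equation*}
and put $R_0=D_0=0$.
These functions lie in $\cH$.
For every $w\in\R$ and $k\in\cH$, expanding both sides verifies the identity
\begin{equation}\label{eq:shift}
\Bigl[p+\Bigl(w+\frac z2\Bigr)p'+k\Bigr](\cdot-z)
=p+\Bigl(w-\frac z2\Bigr)p'+\bigl[zR_z+k(\cdot-z)\bigr]+wD_z .
\end{equation}
The adversary is free to choose $w$ and $k$.
We use $w$ to hide the linear terms $\pm zp'/2$, and $k$ to cancel the singular term $zR_z$.

\begin{fact}\label{fact:R}
For $0<|z|\le\Lambda r$ we have $|R_z|,|D_z|\le\Lambda p$ and
\begin{gather}
|R_z(x)|\le Cz^2(1+|x|)^C\bigl(1+(d(x)+|z|)^{\alpha-3}\bigr)p(x),\label{eq:Rpoint}\\
\|R_z\|^2\le C|z|^{2\alpha-1},\qquad\|D_z\|^2\le C|z|^{\alpha}.\label{eq:Rnorm}
\end{gather}
\end{fact}

\begin{proof}
The number $R_z(x)$ is the error of the trapezoid rule for the average of $p'$ between $x-z$ and $x$.
The first assertion therefore follows from $|p'|\le\Lambda p$.

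By~\eqref{eq:regular}, $|p^{(k)}(x)|\le C(1+|x|)^C(1+d(x)^{\alpha-k})p(x)$ for $k=2,3$.
If $d(x)\ge2|z|$, we bound $|R_z(x)|$ by $z^2\sup|p'''|$ and $|D_z(x)|$ by $|z|\sup|p''|$, with suprema over the segment from $x-z$ to $x$.
If $d(x)<2|z|$, both are bounded by the oscillation of $p'$ on this segment.
That oscillation is at most $C|z|^{\alpha-1}$: for $\alpha=1$ because $p'$ is bounded near $\mathcal S$, and for $\alpha>1$ by integrating $p''$.

This proves~\eqref{eq:Rpoint}, and also
\begin{equation*}
|D_z(x)|\le C|z|(1+|x|)^C\bigl(1+(d(x)+|z|)^{\alpha-2}\bigr)p(x).
\end{equation*}
To obtain~\eqref{eq:Rnorm}, integrate and use
\begin{equation*}
\int_0^1(y+|z|)^{2\alpha-6}dy\le C|z|^{2\alpha-5},\qquad
\int_0^1(y+|z|)^{2\alpha-4}dy\le C|z|^{\alpha-2}.\qedhere
\end{equation*}
\end{proof}

\subsection{Hiding the Linear Term}

\begin{lemma}\label{lm:linear}
There are random vectors $\W,\W^0$, jointly distributed with $\Z$, with $\|\W\|_\infty,\|\W^0\|_\infty\le\Lambda$ and the following properties.
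\begin{enumerate}
\item[(i)] $\W^0$ is independent of $\Z$, and $\E|\W-\W^0|^2\le Cn$.
\item[(ii)] $\E[e^{\langle\vth,\W\rangle}\mid\Z]\le e^{\Lambda|\vth|^2}$ for all $\vth\in\R^n$.
\item[(iii)] For either sign, the mixture $\E\bigotimes_{i=1}^n\bigl(p+2r(W_i\pm Z_i/2)p'\bigr)$ is within $o(1)$ of $p^{\otimes n}$ in total variation.
\end{enumerate}
\end{lemma}

We need two facts about Gaussian smoothing.
Let $C_P(\vS)$ be the best constant in the Poincar\'e inequality $\Var f(\vS)\le C_P(\vS)\,\E|\nabla f(\vS)|^2$.
It is subadditive over independent sums; see, for example,~\cite{Courtade}.
The first fact is a low-information decomposition in the spirit of Eldan~\cite{Eldan}.
Its proof uses the link between perturbations of mutual information and maximal correlation, as in~\cite{AGKN}.

\begin{fact}\label{fact:pure}
Let $\M$ take finitely many values in $\R^n$, and let $\tau>0$.
There is a finite-valued $U$, jointly distributed with $\M$, such that $I(\M;U)\le\E|\M|^2/\tau$ and, conditionally on each value of $U$, $C_P(\M+\sqrt\tau\G)\le2\tau$.
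\end{fact}

\begin{proof}
Put $\vS=\M+\sqrt\tau\G$.
Among the finite-valued $U$ with $(U,\M)$ independent of $\G$, choose one that maximizes
\begin{equation*}
I(U;\vS)-\tfrac12I(U;\M).
\end{equation*}
This expression is the average of a continuous function of the conditional law of $\M$ given $U$.
These laws lie in a finite-dimensional simplex, so the maximum is attained by Carath\'eodory's theorem and compactness.
Comparison with a constant $U$ gives
\begin{equation*}
I(U;\M)\le2I(U;\vS)\le2I(\M;\vS)\le\E|\M|^2/\tau .
\end{equation*}

Now condition on a value of $U$, and let $h(\M)$ have mean zero.
Refine this value by a random sign with conditional mean $\eta h(\M)$ given $\M$, where $\eta$ is small.
The sign has mutual information $\frac{\eta^2}2\E h^2+O(\eta^4)$ with $\M$, and $\frac{\eta^2}2\E(\E[h\mid\vS])^2+O(\eta^4)$ with $\vS$.
Maximality yields $\E(\E[h\mid\vS])^2\le\frac12\E h^2$.

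Taking adjoints on the spaces of centered functions gives $\Var(\E[f(\vS)\mid\M])\le\frac12\Var f(\vS)$.
By the Gaussian Poincar\'e inequality,
\begin{equation*}
\Var f(\vS)\le2\,\E\Var(f(\vS)\mid\M)\le2\tau\,\E|\nabla f(\vS)|^2 .\qedhere
\end{equation*}
\end{proof}

The second fact is a variant of the iterated Poincar\'e argument behind Fathi's higher-order Stein kernels~\cite{Fathi}.

\begin{fact}\label{fact:stein}
Let $\vS$ be centered with covariance $\sigma^2\Id$, and let $t>0$. Then
\begin{equation*}
\KL\bigl(\law(\vS+\sqrt t\G)\,\big\|\,N(0,(\sigma^2+t)\Id)\bigr)\le n\sigma^2C_P(\vS)^2/t^3 .
\end{equation*}
\end{fact}

\begin{proof}
Let $\Y=\vS+\sqrt t\G$.
For a smooth compactly supported vector field $\vth$, put $\bar\theta_i(\x)=\E\theta_i(\x+\sqrt t\G)$ and $\pmb b_i=\E\nabla\bar\theta_i(\vS)$.
Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\E\bigl[\langle\Y,\vth(\Y)\rangle-(\sigma^2+t)\operatorname{div}\vth(\Y)\bigr]
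=\sum_i\E\bigl[S_i\bigl(\bar\theta_i(\vS)-\langle\pmb b_i,\vS\rangle\bigr)\bigr].
\end{equation}
Apply the Poincar\'e inequality twice, and then apply Bessel's inequality to the formula
$\nabla^2\bar\theta_i(\x)=t^{-1}\E[\theta_i(\x+\sqrt t\G)(\G\G^{\mathsf T}-\Id)]$. This gives
\begin{equation*}
\Var\bigl(\bar\theta_i(\vS)-\langle\pmb b_i,\vS\rangle\bigr)
\le C_P(\vS)^2\,\E\|\nabla^2\bar\theta_i(\vS)\|_{\mathrm{HS}}^2
\le2C_P(\vS)^2t^{-2}\,\E\theta_i(\Y)^2 .
\end{equation*}
Thus~\eqref{eq:stein} is at most $\sqrt{2n}\,\sigma C_P(\vS)t^{-1}(\E|\vth(\Y)|^2)^{1/2}$.

The left side of~\eqref{eq:stein} equals $(\sigma^2+t)\E\langle\vth,\nabla\log F\rangle(\Y)$, where $F$ is the density of $\Y$ relative to $N(0,(\sigma^2+t)\Id)$.
Hence
\begin{equation*}
\E|\nabla\log F(\Y)|^2\le\frac{2n\sigma^2C_P(\vS)^2}{t^2(\sigma^2+t)^2}.
\end{equation*}
The Gaussian logarithmic Sobolev inequality finishes the proof.
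\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:linear}]
\emph{A martingale.}
Let $\tau=C\log(2n)\ge1$ be large enough that the first bound of Lemma~\ref{lm:info} holds with the factor $\tau/4$.
Set $U_0=\Z$ and $\M_0=\Z/2$.
For $j\ge1$, generate $U_j$ from $\M_{j-1}$ by Fact~\ref{fact:pure}, using fresh randomness, and put $\M_j=\E[\M_{j-1}\mid U_j]$.

Then $(U_j)$ is a Markov chain, $\M_j=\E[\Z/2\mid U_j]$, and $I(\Z;U_j)\le I(\M_{j-1};U_j)\le\E|\M_{j-1}|^2/\tau$.
By Lemma~\ref{lm:info},
\begin{equation*}
\E|\M_j|^2\le\tfrac14\E|\M_{j-1}|^2+\tfrac\tau4 .
\end{equation*}
Thus $\E|\M_q|^2\le\tau$ for some $1\le q\le C\log(2n)$.

Given $U_j$, the increment $\Delta_j=\M_{j-1}-\M_j$ is centered.
Let $\Sigma_j$ be its conditional covariance.
The Poincar\'e inequality of Fact~\ref{fact:pure}, applied to linear functions, gives $\Sigma_j\preceq\tau\Id$.
Using independent standard Gaussian vectors $\G_j,\G_j',\G_j''$, define
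\begin{equation*}
\widetilde\W=\sum_{j=1}^q(2\tau\Id-\Sigma_j)^{1/2}\G_j,\qquad
\widetilde\W^0=\widetilde\W+\sum_{j=1}^q\Sigma_j^{1/2}\G_j' .
\end{equation*}
Given the chain, $\widetilde\W^0$ has law $N(0,2\tau q\Id)$, so it is independent of $\Z$. Moreover,
\begin{equation*}
\E|\widetilde\W-\widetilde\W^0|^2=\sum_j\E|\Delta_j|^2\le\E|\M_0|^2\le Cn .
\end{equation*}

Obtain $\W$ and $\W^0$ by clipping all coordinates to one interval $[-\Lambda,\Lambda]$, chosen so that $\Prob\{\W\ne\widetilde\W\}\le1/n$.
Clipping is odd and $1$-Lipschitz.
Hence (i) holds, and (ii) follows from Gaussian concentration conditionally on the chain.

\emph{Gaussian smoothing.}
For $t>0$ and a fixed sign, let
\begin{equation*}
\Y_j=\pm\Delta_j+(2\tau\Id-\Sigma_j)^{1/2}\G_j+\sqrt{t/q}\,\G_j'' .
\end{equation*}
Given $U_j$, the sum of the first two terms is centered and has covariance $2\tau\Id$.
It has the law of $\pm\Delta_j+\sqrt\tau\G$ plus an independent $N(0,\tau\Id-\Sigma_j)$ vector, so its Poincar\'e constant is at most $3\tau$.
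By Fact~\ref{fact:stein} and Pinsker's inequality, the conditional law of $\Y_j$ is within $\Lambda\sqrt n\,t^{-3/2}$ of $N(0,(2\tau+t/q)\Id)$.

By the Markov property, this conditional law does not change if we also condition on $\M_q,\Y_q,\dots,\Y_{j+1}$.
We may therefore replace the $\Y_j$ by independent Gaussian vectors, independent of $\M_q$, at $q$ times this cost.
Removing the shift $\pm\M_q$ then costs at most $\E|\M_q|/\sqrt t$.
Since $\Z/2=\M_q+\sum_j\Delta_j$, we conclude that
\begin{equation}\label{eq:gauss}
\TV\bigl(\law(\W\pm\Z/2+\sqrt t\G),\,N(0,(2\tau q+t)\Id)\bigr)
\le\Lambda\bigl(\sqrt n\,t^{-3/2}+t^{-1/2}\bigr)+\frac1n .
\end{equation}

\emph{Transfer to $p$.}
Let $B=1+\sup|V'|\le\Lambda$ and $t=1/(2\pi B^2r^2)$.
By~\eqref{eq:scales}, the right side of~\eqref{eq:gauss} is $o(1)$.
Apply the Markov kernel
\begin{equation*}
\pmb y\longmapsto\bigotimes_{i=1}^n\bigl(p+B^{-1}\sgn(y_i)\,p'\bigr).
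\end{equation*}
It maps the Gaussian law in~\eqref{eq:gauss} to $p^{\otimes n}$.
For $|v|\le\Lambda$ we have $B^{-1}\E\sgn(v+\sqrt t\,G_1)=2rv+O(\Lambda r^3)$.
So, by~\eqref{eq:KL} and Pinsker's inequality applied conditionally on $(\W,\Z)$, it maps the other law to within $\Lambda\sqrt n\,r^3=o(1)$ of the mixture in (iii).
\end{proof}

\subsection{Cancelling the Singular Term}

Let $\omega=(\Z,\W,\W^0)$ be the adversary's private randomness.
Put $y_j=2^jr^2$, and let $J$ be the largest integer with $y_J\le1$.

Fix a coordinate $\xi=Z_i$ and any random element $O$ jointly distributed with $\omega$.
In the application, $O$ contains what the tester has seen before reaching coordinate $i$.
Let $O^{(1)},O^{(2)},\dots$ be conditionally independent copies of $O$ given $\omega$. Define
\begin{equation*}
\cF_j=\sigma\bigl(O^{(1)},\dots,O^{(2^j-1)}\bigr)\quad(0\le j\le J),\qquad
\cF_{J+1}=\sigma(\omega)\vee\cF_J,
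\end{equation*}
so that $\cF_0$ is trivial. Let
\begin{equation*}
m_j=\E[\xi\mid\cF_j],\qquad\eta_j=\E m_j^2 .
\end{equation*}

\begin{lemma}\label{lm:singular}
There are $\cH$-valued functions $k^+,k^-$ of $\omega$ such that
\begin{equation}\label{eq:k}
k^-=r\xi R_{r\xi}+k^+(\cdot-r\xi),\qquad|k^\pm|\le\Lambda rp,\qquad\|k^\pm\|\le Cr|\xi|,
\end{equation}
and
\begin{equation}\label{eq:visible}
\bigl(\E\|\E[k^\pm\mid O]\|^2\bigr)^{1/2}
\le Cr^{\alpha+1}\sum_{j=1}^{J+1}\Bigl(y_j^{-2/5}\eta_j^{1/2}+y_j^{-1/10}\eta_j^{1/8}\Bigr).
\end{equation}
\end{lemma}

Again we isolate two facts.
The first treats one positive step $ra$ and one negative step $-rb$.
Its parameter $\lambda$ trades the size of the correction against the error that remains.
Sums along an arithmetic progression appear for a similar purpose in the one-dimensional Gaussian couplings of~\cite{LSS,Smirnov}.

\begin{fact}\label{fact:pair}
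Let $0<a,b\le K\log(2n)$, $s=1+a+b$ and $r^{1/5}\le\lambda\le1$.
There is $\kappa\in\cH$ such that, with
\begin{equation*}
f=R_{ra}+\kappa(\cdot-ra),\qquad\tilde f=R_{-rb}+\kappa(\cdot+rb),
\end{equation*}
we have $|\kappa|,|f|,|\tilde f|\le\Lambda p$ and
\begin{equation*}
\|\kappa\|,\|f\|,\|\tilde f\|\le C\lambda r^{\alpha-1},\qquad\|f-\tilde f\|\le Cs^3r^\alpha/\lambda .
\end{equation*}
\end{fact}

\begin{proof}
Let $P=r(a+b)$ and $g=R_{ra}-R_{-rb}$.
Fix a bounded interval $\Omega$ containing $\{d\le1\}$.
Let $g_0=(g-\bar g)\mathbf 1_\Omega$, where $\bar g$ is the average of $g$ over $\Omega$.
By~\eqref{eq:Rpoint} and $\int g=0$, we have $|\bar g|\le CP^2$ and $\|g-g_0\|\le CP^2$.

Since $z^2(d+z)^{\alpha-3}$ increases in $z>0$, we also have $|g_0|\le CP^2(d+P)^{\alpha-3}$.
For each integer $l\ge0$, a progression of step $P$ has at most $C$ points with $lP\le d<(l+1)P$.
As $\alpha<2$, it follows that
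\begin{equation}\label{eq:progression}
\sup_x\sum_{j\in\mathbb Z}|g_0(x+jP)|\le CP^{\alpha-1},\qquad\int|g_0|\le CP^\alpha .
\end{equation}

Let $\ell=\lceil\lambda^2/(rs^3)\rceil$.
For large $n$ the number inside the ceiling is at least $1$, so $\ell\le2\lambda^2/(rs^3)$ and $\ell P\le2$. Set
\begin{equation*}
h=\sum_{j=0}^{\ell-1}\Bigl(1-\frac j\ell\Bigr)g_0(\cdot-jP),\qquad
e=\frac1\ell\sum_{j=1}^{\ell}g_0(\cdot-jP),\qquad\kappa=h(\cdot-rb).
\end{equation*}
Then $h-h(\cdot-P)=g_0-e$, and hence $f-\tilde f=g-g_0+e$.

The functions $h$, $h(\cdot-P)$, $\kappa$ and $e$ have integral zero and are supported in a fixed interval, on which $p\ge c$.
By~\eqref{eq:progression}, the first three have supremum at most $CP^{\alpha-1}$ and $L^1$ norm at most $C\ell P^\alpha$.
For $e$ the corresponding bounds are $CP^{\alpha-1}/\ell$ and $CP^\alpha$.
Together with Fact~\ref{fact:R} and $P^{2\alpha-1}\le r^{2\alpha-1}s^3$, this gives the pointwise bounds and
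\begin{equation*}
\|\kappa\|^2,\|f\|^2,\|\tilde f\|^2\le C\ell P^{2\alpha-1}\le C\lambda^2r^{2\alpha-2},\qquad
\|e\|^2\le\frac{CP^{2\alpha-1}}\ell\le\frac{Cs^6r^{2\alpha}}{\lambda^2}.
\end{equation*}
Finally, $\|g-g_0\|\le Cr^2s^2\le Cs^3r^\alpha/\lambda$.
\end{proof}

The correction $k^+$ will be built from the copies $O^{(l)}$, whereas the tester holds a fresh copy.
The second fact passes from the former to the latter, by Maurey's empirical method~\cite{Pisier}.

\begin{fact}\label{fact:replica}
Let $g$ be a square-integrable, $\cF_{J+1}$-measurable element of $\cH$ with $\E g=0$, and let $\bar g=\E[g\mid\omega]$. Then
\begin{equation*}
\bigl(\E\|\E[\bar g\mid O]\|^2\bigr)^{1/2}\le2\sum_{j=1}^{J+1}2^{-j/2}\bigl(\E\|\E[g\mid\cF_j]\|^2\bigr)^{1/2}.
\end{equation*}
\end{fact}

\begin{proof}
Take $\varphi(O)\in\cH$ with $\E\|\varphi(O)\|^2\le1$.
Put $\bar\varphi=\E[\varphi(O)\mid\omega]$ and $\varphi_j=\E[\bar\varphi\mid\cF_j]$.
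For $1\le j\le J$, the average of $\varphi(O^{(l)})$ over $l<2^j$ is $\cF_j$-measurable and approximates $\bar\varphi$ with mean square error at most $(2^j-1)^{-1}$.
Thus $\E\|\bar\varphi-\varphi_j\|^2\le2^{1-j}$, and this also holds for $j=0$.
Consequently $\E\|\varphi_j-\varphi_{j-1}\|^2\le2^{2-j}$ for $1\le j\le J+1$.

Since $\varphi_{J+1}=\bar\varphi$, $\varphi_0$ is constant and $\E g=0$,
\begin{equation*}
\E\langle\varphi(O),\bar g\rangle=\E\langle\bar\varphi,g\rangle
=\sum_{j=1}^{J+1}\E\bigl\langle\varphi_j-\varphi_{j-1},\E[g\mid\cF_j]\bigr\rangle .
\end{equation*}
Apply the Cauchy--Schwarz inequality and take the supremum over $\varphi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:singular}]
\emph{Matching.}
We match the positive part of $\xi$ with its negative part at the finest possible level of the filtration, as in optimal transport on a tree.
Start from $u_{J+1}=\xi$.
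For $j=J,J-1,\dots,0$, define
\begin{gather*}
A_j^\pm=\E[(u_{j+1})_\pm\mid\cF_j],\qquad A_j=\min(A_j^+,A_j^-),\\
v_j=\frac{A_j}{A_j^+}(u_{j+1})_+-\frac{A_j}{A_j^-}(u_{j+1})_-,\qquad u_j=u_{j+1}-v_j,
\end{gather*}
with $0/0=0$.
Here $v_j$ is the part of $\xi$ matched at level $j$, and $u_j$ is the part still unmatched.
Each is $\xi$ times a factor in $[0,1]$, and $\E[(v_j)_\pm\mid\cF_j]=A_j$.

By downward induction $\E[u_j\mid\cF_j]=m_j$.
Also $\E[|u_j|\mid\cF_j]=|A_j^+-A_j^-|=|m_j|$.
Since $m_0=0$, we get $u_0=0$. Therefore
\begin{equation}\label{eq:mass}
\sum_{l=0}^Jv_l=\xi,\qquad\sum_{l<j}\E[|v_l|\mid\cF_j]=|m_j|\quad(0\le j\le J+1).
\end{equation}

On $\{A_j>0\}$, define $\cF_j$-measurable probability measures on the nonzero values of $|\xi|$ by
\begin{equation*}
\pi_j^\pm(a)=A_j^{-1}\,\E\bigl[(v_j)_\pm\mathbf 1_{\{|\xi|=a\}}\mid\cF_j\bigr].
\end{equation*}
For a function $F(a,b)$, let $[F]_j$ be its average over the partner of $\xi$ at level $j$:
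\begin{equation*}
[F]_j=\sum_b\pi_j^-(b)F(\xi,b)\ \text{ if }\xi>0,\qquad
[F]_j=\sum_a\pi_j^+(a)F(a,-\xi)\ \text{ if }\xi<0 .
\end{equation*}
Set $[F]_j=0$ if $\xi=0$ or $A_j=0$; in these cases $v_j=0$.
For both signs,
\begin{equation}\label{eq:balance}
\E\bigl[(v_j)_\pm[F]_j\mid\cF_j\bigr]=A_j\sum_{a,b}\pi_j^+(a)\pi_j^-(b)F(a,b).
\end{equation}
In particular $\E[v_j[F]_j\mid\cF_j]=0$.

\emph{The corrections.}
Let $\lambda_j=y_j^{1/10}$.
For $0\le j\le J$, let $\kappa_j,f_j,\tilde f_j$ be given by Fact~\ref{fact:pair} with $\lambda=\lambda_j$, regarded as functions of $(a,b)$. Put
\begin{equation*}
g^+=r\sum_{j=0}^Jv_j[\kappa_j]_j,\qquad
g^-=r\sum_{j=0}^Jv_j[\tilde f_j]_j,\qquad
e=r\sum_{j=0}^J(v_j)_+[f_j-\tilde f_j]_j .
\end{equation*}
Considering the two signs of $\xi$ separately and using $\sum_jv_j=\xi$, we find
\begin{equation*}
g^-+e=r\xi R_{r\xi}+g^+(\cdot-r\xi).
\end{equation*}
Define $k^+=\E[g^+\mid\omega]$ and $k^-=\E[g^-+e\mid\omega]$.
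The identity in~\eqref{eq:k} follows because $\xi$ is a function of $\omega$.
The bounds in~\eqref{eq:k} follow from Fact~\ref{fact:pair}, since $g^+$ and $g^-+e$ are $r\xi$ times convex combinations of the functions $\kappa_j,f_j,\tilde f_j$.

\emph{The terms $g^\pm$.}
By~\eqref{eq:balance}, $\E g^\pm=0$, and the levels $l\ge j$ contribute nothing to $\E[g^\pm\mid\cF_j]$.
By~\eqref{eq:mass}, the other levels give
\begin{equation*}
\|\E[g^\pm\mid\cF_j]\|\le Cr^\alpha\lambda_j|m_j| .
\end{equation*}
Since $2^{-j/2}=ry_j^{-1/2}$, Fact~\ref{fact:replica} bounds the contribution of $g^\pm$ to~\eqref{eq:visible} by $Cr^{\alpha+1}\sum_jy_j^{-2/5}\eta_j^{1/2}$.

\emph{The term $e$.}
With $s=1+a+b$, Fact~\ref{fact:pair} gives $\|e\|\le Cr^{\alpha+1}\sum_j\lambda_j^{-1}(v_j)_+[s^3]_j$.
Use Jensen's inequality together with $(v_j)_+\le a\le s$, then~\eqref{eq:balance} together with $s^7\le C(1+a)^7+C(1+b)^7$, and finally Cauchy--Schwarz and the moment bounds on $\xi$:
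\begin{equation*}
\E\bigl((v_j)_+[s^3]_j\bigr)^2\le\E\,(v_j)_+[s^7]_j\le C\,\E|v_j|(1+|\xi|)^7\le C(\E|v_j|)^{1/2}.
\end{equation*}
By~\eqref{eq:mass}, $\E|v_j|\le\E|m_{j+1}|\le\eta_{j+1}^{1/2}$. Hence
\begin{equation*}
(\E\|e\|^2)^{1/2}\le Cr^{\alpha+1}\sum_{j=1}^{J+1}y_j^{-1/10}\eta_j^{1/8}.
\end{equation*}
Conditional expectations do not increase this norm, so~\eqref{eq:visible} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strategy}}\label{sec:assembly}

\emph{The coupling.}
Given $\omega$, let $\vL^+$ and $\vL^-$ be independent vectors with independent coordinates, where $L_i^\pm$ has density $p+2r(W_i\pm Z_i/2)p'$.
We define functions $h_i^\pm$ of $\omega$ and random variables $N_i^\pm$ recursively.
At step $i$, apply Lemma~\ref{lm:singular} with $\xi=Z_i$ and the observation
\begin{equation*}
O_i=\bigl(\vL^+,\vL^-,(N_l^+,N_l^-)_{l<i}\bigr).
\end{equation*}
Denote the resulting functions by $k_i^\pm$ and the numbers $\eta_j$ by $\eta_{ij}$. Set
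\begin{equation*}
h_i^+=k_i^+,\qquad h_i^-=k_i^-+rW_iD_{rZ_i}.
\end{equation*}
For large $n$, Fact~\ref{fact:R} and~\eqref{eq:k} give $|h_i^\pm|\le p/4$ and $\|h_i^\pm\|\le Cr(1+|Z_i|)$.
Given $\omega$, draw $N_i^\pm$ with density $p+2h_i^\pm$, independently of each other and of all earlier draws.
Write $O=O_{n+1}$.

Consider the probability densities
\begin{equation*}
p_i^\pm=p+r(W_i\pm Z_i/2)p'+h_i^\pm .
\end{equation*}
By~\eqref{eq:shift} and~\eqref{eq:k}, $p_i^+(\cdot-rZ_i)=p_i^-$ exactly.
Thus, if $\X^+$ has conditional law $\bigotimes_ip_i^+$ given $\omega$, then
\begin{equation*}
\X^-:=\X^++r\Z
\end{equation*}
has conditional law $\bigotimes_ip_i^-$.
We show that the laws of $\X^+$ and $\X^-$ are both close to $p^{\otimes n}$.

\emph{Information in the copies.}
Compare the law of $O$ given $\omega$ with the product law in which $L_i^\pm$ has density $p+2rW_i^0p'$ and $N_i^\pm$ has density $p$.
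This reference law depends only on $\W^0$.
By~\eqref{eq:KL} and Lemma~\ref{lm:linear}(i), the expected relative entropy is at most $Cnr^2$.
Since $\W^0$ is independent of $\Z$, any $m$ conditionally independent copies of $O$ satisfy
\begin{equation*}
I\bigl(\Z;O^{(1)},\dots,O^{(m)}\bigr)\le I\bigl(\omega;O^{(1)},\dots,O^{(m)}\mid\W^0\bigr)\le Cmnr^2 .
\end{equation*}
Each $O_i$ is a function of $O$, and $nr^2\ge1$.
So Jensen's inequality and Lemma~\ref{lm:info}, with $m=2^j-1$, give
\begin{equation}\label{eq:eta}
\frac1n\sum_{i=1}^n\eta_{ij}\le Cy_j^{9/10}
\end{equation}
for $1\le j\le J$.
This also holds for $j=J+1$, because $y_{J+1}>1$.

Insert~\eqref{eq:eta} into~\eqref{eq:visible}.
The inequalities of Minkowski and Jensen yield
\begin{equation}\label{eq:total}
\Bigl(\sum_i\E\|\E[k_i^\pm\mid O_i]\|^2\Bigr)^{1/2}
\le C\sqrt n\,r^{\alpha+1}\sum_{j=1}^{J+1}\bigl(y_j^{1/20}+y_j^{1/80}\bigr)\le C\delta^{\alpha+1}.
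\end{equation}
The sums are geometric and $y_{J+1}\le2$, so no logarithm is lost.

\emph{The cross term.}
By~\eqref{eq:KL}, $I(\W;O\mid\Z)\le I(\omega;O)\le\Lambda nr^2$.
Lemma~\ref{lm:linear}(ii) and~\eqref{eq:DV}, applied conditionally on $\Z$, then give $\E|\E[\W\mid O,\Z]|^2\le\Lambda nr^2$.
Conditioning on $(O,\Z)$ in place of $O_i$, and using~\eqref{eq:Rnorm} and~\eqref{eq:scales}, we obtain
\begin{equation}\label{eq:cross}
\sum_i\E\|\E[rW_iD_{rZ_i}\mid O_i]\|^2\le\Lambda r^{2+\alpha}\,\E|\E[\W\mid O,\Z]|^2\le\Lambda nr^{4+\alpha}=o(1).
\end{equation}

\emph{Total variation.}
Fix a sign.
Given $\vL^\pm$ and $(N_l^\pm)_{l<i}$, the density of $N_i^\pm$ is $p$ plus twice the conditional mean of $h_i^\pm$.
The conditioning variables are part of $O_i$.
The chain rule, \eqref{eq:KL}, \eqref{eq:total} and~\eqref{eq:cross} therefore give
\begin{equation*}
\KL\bigl(\law(\vL^\pm,\vN^\pm)\,\big\|\,\law(\vL^\pm)\otimes p^{\otimes n}\bigr)
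\le8\sum_i\E\|\E[h_i^\pm\mid O_i]\|^2\le C\delta^{2\alpha+2}+o(1).
\end{equation*}
By Pinsker's inequality and Lemma~\ref{lm:linear}(iii), the law of $(\vL^\pm,\vN^\pm)$ is within $C\delta^{\alpha+1}+o(1)$ of $p^{\otimes2n}$.

Now $p_i^\pm$ is the average of the conditional densities of $L_i^\pm$ and $N_i^\pm$.
Choosing one of these two variables by an independent fair coin, for each $i$, thus produces the law of $\X^\pm$.
The same operation maps $p^{\otimes2n}$ to $p^{\otimes n}$. Hence
\begin{equation}\label{eq:final}
\TV\bigl(\law(\X^\pm),p^{\otimes n}\bigr)\le C\delta^{\alpha+1}+o(1).
\end{equation}

\emph{Conclusion.}
Estimate~\eqref{eq:final} remains true for the unmodified density.
Couple the genuine sample $\X$ optimally with $\X^+$, and choose $\delta$ small in terms of $\varepsilon$.
We have shown that there is $n_0$ such that, for $n\ge n_0$ and $r_n=\delta n^{-\beta}$, every $\Z$ as in Lemma~\ref{lm:prior} has a coupling with $\X$ for which
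\begin{equation*}
\TV\bigl(\law(\X+r_n\Z),\law(\X)\bigr)\le\varepsilon .
\end{equation*}
For each $n<n_0$ the same holds with $\Z$ independent of $\X$ and a sufficiently small $r_n>0$, by~\eqref{eq:Z} and the continuity of translation in $L^1$.
Choose $c>0$ so that $r_n\ge2cn^{-\beta}$ for all $n$.

Now let $r$ be any scale with $0<r<cn^{-\beta}\we_{\X}(\mT)$.
The set $(r/r_n)\mT$ has focused width $(r_n/r)\we_{\X}(\mT)>2$.
Apply Lemma~\ref{lm:prior} to this set and take $\vt=(r_n/r)\Z$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The density proportional to $e^{-|x|^\alpha}$ is $\alpha$-regular with $\mathcal S=\{0\}$.
Apply Theorem~\ref{thm:strategy} with $\varepsilon=1/2$.
If $r<cn^{-\beta}\we_{\X}(\mT)$ and $\Prob\{\X\in\mA\}\ge0.9$, then
\begin{equation*}
\Prob\{\X\in\mA-r\mT\}\ge\Prob\{\X+r\vt\in\mA\}\ge0.4 .
\end{equation*}
So $r$ is not detectable, which proves the first inequality in~\eqref{eq:main}.
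The second is~\cite[Theorem~5.3]{MPV}.

For sharpness we use~\cite[Theorem~2]{Huang}.
For the sets~\eqref{eq:set} and large $n$, it states that $\we_{\X}(\mT_n)=\E|X_1|$, and that $r_{\X}(\mT_n)\le\rho$ whenever
\begin{equation}\label{eq:cos}
|\E\cos(\pi X_1/r)|\ge\sqrt{2\log(10)/n}\qquad\text{for all }r\ge\rho .
\end{equation}
The function $u\mapsto\E\cos(uX_1)$ is a multiple of the symmetric $\alpha$-stable density.
That density is continuous, positive, and asymptotic to a positive multiple of $|u|^{-1-\alpha}$~\cite{BG}.
Hence $\E\cos(uX_1)\ge c(1+|u|)^{-1-\alpha}$, and~\eqref{eq:cos} holds with $\rho=Cn^{-\beta}$ for large $n$.
The remaining dimensions are covered by the second inequality in~\eqref{eq:main}. \qed

\section{Difference Sets: A Sharp Convexity Estimate}\label{sec:convex}

Talagrand~\cite{Talagrand} asked whether a bounded number of Minkowski sums of a set of large Gaussian measure must contain a large convex set.
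He showed that two summands are not enough, even after a constant dilation.
Hua, Song and Tudose~\cite{HST} proved that three are enough after such a dilation.
For exponential-power measures, Theorem~\ref{thm:strategy} gives the exact order of the dilation needed with the two summands $\mA$ and $-\mA$.

\begin{corollary}\label{cor:convex}
Let $\X$ be as in Theorem~\ref{thm:main}.
For every Borel set $\mA$ with $\Prob\{\X\in\mA\}\ge2/3$, there is an origin-symmetric closed convex set $\mK$ with
\begin{equation*}
\Prob\{\X\in\mK\}\ge2/3,\qquad c\,n^{-\beta}\mK\subset\mA-\mA,
\end{equation*}
where $c>0$ depends only on $\alpha$.
The order $n^{-\beta}$ cannot be improved.
\end{corollary}

\subsection{Proof of Corollary~\ref{cor:convex}}

Let $\mT$ be the complement of $\mA-\mA$; we may assume that it is nonempty.
Suppose that Theorem~\ref{thm:strategy}, with $\varepsilon=1/4$, applied at the scale $r=1$.
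Then $\X$ and $\X+\vt$ would both lie in $\mA$ with probability at least $1/12$, which contradicts $\vt\in\mT$.

Hence some origin-symmetric $\mU$ satisfies~\eqref{eq:hit} and $w_{\X}(\mU)\le Cn^\beta$. Put
\begin{equation*}
\mK=\Bigl\{\x:\sup_{\vu\in\mU}\langle\x,\vu\rangle\le3Cn^\beta\Bigr\}.
\end{equation*}
Markov's inequality gives $\Prob\{\X\in\mK\}\ge2/3$.
By~\eqref{eq:hit}, the set $(6Cn^\beta)^{-1}\mK$ misses $\mT$, as required.

For optimality, let $n$ be large, let $\rho=Cn^{-\beta}$ be as in~\eqref{eq:cos}, and take the acceptance region of~\cite{Huang},
\begin{equation*}
\mA=\Bigl\{\x:\sum_j\cos(\pi x_j/\rho)>0\Bigr\}.
\end{equation*}
It has probability at least $0.9$ by Hoeffding's inequality.
A shift from $\rho\mQ_n$ reverses the sign of the sum, so $\mA-\mA$ misses $\rho\mQ_n$.

Suppose that $s\mK\subset\mA-\mA$, where $\mK$ is origin-symmetric, closed and convex and has probability at least $2/3$.
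Then the gauge $\|\cdot\|_{\mK}$ is at least $s/\rho$ on $\mQ_n$.
Conditioning on the signs of $\X$ and using Jensen's inequality, as in~\cite{Huang}, gives $\E\|\X\|_{\mK}\ge(s/\rho)\,\E|X_1|$.
On the other hand, $\X$ is log-concave, so Borell's lemma~\cite{Borell} gives $\E\|\X\|_{\mK}\le C$.
Thus $s\le Cn^{-\beta}$. \qed

\section{Summary}

For product data with density proportional to $e^{-|x|^\alpha}$, $1\le\alpha<2$, the focused width determines the detectability radius of every origin-symmetric set within a factor of order $n^{1/(2\alpha+2)}$, and the hypercube attains this factor.
The worst case over all sets and all tests in $\R^n$ is therefore governed by a one-dimensional quantity, the decay of the characteristic function of a single coordinate.
In particular, the separation of order $n^{1/4}$ found in~\cite{Huang} for Laplace data is the largest possible.

We do not determine the gap outside this range of $\alpha$.
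For $\alpha\ge2$, Theorem~\ref{thm:strategy} applies with every regularity exponent below $2$ and bounds the gap by $n^{1/6+o(1)}$, which we do not expect to be sharp.
For $\alpha<1$, and for densities with jumps such as the uniform density, corrections like those in Fact~\ref{fact:pair} are larger than the linear term, and our information estimate no longer suffices.
It is natural to ask whether the cosine test is still extremal for these rougher densities.

\end{document}
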